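# Bootstrap Inference for Quantile Treatment Effects in Matched-Pairs Experiments with an Unknown Matching Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies inference on quantile treatment effects (QTEs) in a matched-pairs experiment when the analyst sees outcomes, treatments and covariates, but knows neither the pairs nor what they were matched on. Suppose the pairs are close in an unknown $k$-dimensional score of $d$ bounded covariates, and the score has a density and Hölder smoothness $\alpha$. If $\alpha>d/k$, a bootstrap that learns the design from the one realized assignment reproduces the limit law of the QTE estimator. It requires regular quantiles and convergent within-pair variances, but no smoothness of the outcomes in the covariates. If $\alpha<d/k$ and $k<d/2$, no estimator of the asymptotic variance is consistent for all such scores. This holds even when the population is known and the pairs are known to be drawn at random within fine blocks of the score. For a varying-coefficient class of scalar scores, we find the corresponding threshold under every label-symmetric rule that forms close pairs from the scores, including the pairing of adjacent ranks.

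## 1 Introduction

In a matched-pairs design (MPD), the experimenter pairs units using baseline information and treats one random unit per pair. The precision of the resulting estimates depends on how the pairs were formed. That information is often missing. Bruhn and McKenzie (2009) found that many published experiments describe their randomization only loosely.

Jiang, Liu, Phillips and Zhang (2024, henceforth JLPZ) took up this problem for QTEs. Their inverse propensity score weighted bootstrap dispenses with pair identities, but the analyst must still supply the variables in which the pairs are close. The experimenter may have used only some of the recorded covariates, or an index such as the predicted outcome that Bai (2022) shows to be optimal. The variance formula of JLPZ is generally too large when evaluated at too few covariates and too small when evaluated at too many. How much must one know about a design in order to reproduce the sampling distribution it generates?

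We answer this by treating the assignment itself as data about the design. A partition of the sample that keeps pairs together has balanced cells. A fine partition that splits many pairs is exponentially unlikely to look balanced. We therefore search a large library of partitions for a fine and balanced one, and use its cells as bootstrap clusters. This works whenever the pairs are close in a $k$-dimensional score that has a density and belongs to a known class with metric entropy $o(\varepsilon^{-k})$. The pairs need not be close in any other direction. For Hölder classes in $d$ covariates, the condition is $\alpha>d/k$.

We then show that this exponent is the true boundary when $k<d/2$. For $\alpha<d/k$ there is an MPD under which no procedure consistently estimates the asymptotic variance. With ten covariates and a scalar score, for example, eleven derivatives suffice and nine do not. A second converse shows that, for scalar scores, the entropy exponent remains sharp when units are paired with their neighbors in rank.

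These results connect to several strands of research. Bai, Romano and Shaikh (2022), Cytrynbaum (2021), Bai et al. (2023) and Bai et al. (2026) build variance estimators from known strata. Branson (2021) tests given assignment mechanisms against observed balance. Hang et al. (2026) show that a hidden coupling between two unordered samples need not be estimable, in a model without covariates. Hounyo and Hwang (2026) rule out variance estimators that depend only on the law of a single observation. Our lower bounds cover all estimators and are matched by a positive result.

We also borrow several tools. The selection criterion is an index of resolvability in the sense of Barron and Cover (1991). The bootstrap perturbs the quantile score, as in Hagemann (2017) and JLPZ. The lower bounds use the local nondeterminism method of Berman (1973) and Pitt (1978). Lemma G.4 adapts the complex Gaussian argument behind the permanent bound of Han and Niles-Weed (2024).

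Section 2 gives the setup and Section 3 the limit law. Section 4 develops the bootstrap, and Section 5 states the converses. Section 6 discusses implementation, and Section 7 lists what remains open. All proofs are in the appendix.

## 2 Setup and Notation

There are $N=2n$ units with potential outcomes $Y_i(1),Y_i(0)$, treatments $A_i\in\{0,1\}$, and covariates $X_i$ in a standard Borel space $\mathcal X$. The analyst sees only $(Y_i,X_i,A_i)_{i\le N}$, where $Y_i=Y_i(A_i)$. Write $D_i=2A_i-1$, $\mathbf X=(X_1,\dots,X_N)$ and $\mathbb P_Ng=N^{-1}\sum_ig(X_i)$. The positive constants $c,C$ may change from line to line.

Let $F_a$, $F_a(\cdot|x)$ and $q_a$ be the distribution, conditional distribution and quantile functions of $Y(a)$. The QTE is $q(\tau)=q_1(\tau)-q_0(\tau)$, for $\tau$ in a compact interval $\Upsilon\subset(0,1)$.

**Assumption 1.** (i) The $(Y_i(1),Y_i(0),X_i)$ are i.i.d. from a fixed law. (ii) The pairing $M$ is a function of $\mathbf X$ and independent noise. (iii) Given $M$, $\mathbf X$ and the potential outcomes, independent fair coins select the treated unit in each pair.

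**Assumption 2.** For all bounded measurable $g,h$,
$$V_n(g,h)=\frac1n\sum_{\{i,j\}\in M}\big(g(X_i)-g(X_j)\big)\big(h(X_i)-h(X_j)\big)$$
converges in probability to a constant $V(g,h)$.

Assumption 2 ensures that there is a limit law to approximate. It does not require good matches.

A *score* is a measurable map $\psi:\mathcal X\to[0,1]^k$. The pairs are *close in $\psi$* if
$$\frac1n\sum_{\{i,j\}\in M}\|\psi(X_i)-\psi(X_j)\|_1\xrightarrow{p}0. \tag{2.1}$$
A *score rule* forms $M$ from $\psi(X_1),\dots,\psi(X_N)$ and independent noise alone. JLPZ assume closeness in the covariate vector itself, which gives $V=0$.

## 3 Estimation

Let $\hat F_a$ be the empirical distribution function in arm $a$. Put $\hat q_a=\hat F_a^{-1}$ and $\hat q=\hat q_1-\hat q_0$.

**Assumption 3.** Each $F_a$ is continuous, and has a continuous positive density $f_a$ on an open interval containing $q_a(\Upsilon)$.

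Define $\mu_{a,\tau}(x)=\{\tau-F_a(q_a(\tau)|x)\}/f_a(q_a(\tau))$ and
$$\Sigma_0(\tau,\tau')=\sum_{a=0}^1\Big[\frac{\tau\wedge\tau'-\tau\tau'}{f_a(q_a(\tau))f_a(q_a(\tau'))}-\mathbb E\mu_{a,\tau}\mu_{a,\tau'}\Big]+\frac12\mathbb E(\mu_{1,\tau}-\mu_{0,\tau})(\mu_{1,\tau'}-\mu_{0,\tau'}).$$

**Theorem 3.1.** *Under Assumptions 1–3, $\sqrt n(\hat q-q)\rightsquigarrow\mathcal B$ in $\ell^\infty(\Upsilon)$, where $\mathcal B$ is a tight centered Gaussian process with kernel*
$$\Sigma(\tau,\tau')=\Sigma_0(\tau,\tau')+\tfrac14V(\mu_{1,\tau}+\mu_{0,\tau},\ \mu_{1,\tau'}+\mu_{0,\tau'}).$$
*Under Assumption 1, a score rule whose pairs are close in $\psi$ satisfies Assumption 2 with $V(g,g)=2\,\mathbb E\operatorname{Var}(g(X)\mid\psi(X))$.*

The kernel $\Sigma_0$ is that of JLPZ. The term $V$ carries all dependence on the unknown design, so it is what a bootstrap has to learn.

## 4 Bootstrap Inference

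### 4.1 Learning the Cells

A *library* $\mathcal L$ is a family of partitions $\mathcal S$ of the units, with weights $\Lambda(\mathcal S)\ge1$ such that $\sum_{\mathcal S}e^{-\Lambda(\mathcal S)}\le1$. The partitions and weights may depend on $\mathbf X$, but not on treatments or outcomes. Define the imbalance and the penalty by
$$I(\mathcal S)=\frac1N\sum_{S\in\mathcal S}\Big(\sum_{i\in S}D_i\Big)^2,\qquad p(\mathcal S)=\Lambda(\mathcal S)\max_{S\in\mathcal S}\frac{|S|}N .$$
Let $\hat{\mathcal S}$ minimize $I+p$ over $\mathcal L$, and let $\hat R_n$ be the minimum. Let $b(\mathcal S)$ be the unobserved fraction of pairs that $\mathcal S$ splits, and put
$$R_n=\min_{\mathcal S\in\mathcal L}\{b(\mathcal S)+p(\mathcal S)\}.$$

**Theorem 4.1.** *There is a universal constant $C_0$ such that, under Assumption 1, for all $n$ and $t\ge1$,*
$$R_n\le b(\hat{\mathcal S})+p(\hat{\mathcal S})\le C_0t\,\hat R_n\le C_0^2t^2R_n$$
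*with probability at least $1-2e^{-t}$ given $(\mathbf X,M)$.*

Thus the selected partition is, up to a constant, as good as the one an analyst who knew the pairs would select. Moreover, $R_n\xrightarrow{p}0$ if and only if the observable $\hat R_n\xrightarrow{p}0$.

### 4.2 The Learned-Cell Bootstrap

Fix measurable partitions $\mathcal P_1=\{\mathcal X\},\mathcal P_2,\dots$ that together generate the $\sigma$-field of $\mathcal X$. Each is obtained from the previous one by splitting one cell in two. Put $\hat K=\max(1,\lfloor p(\hat{\mathcal S})^{-1/8}\rfloor)$.

Let $\hat F_a(y|x)$ be the empirical distribution function of the arm-$a$ outcomes in the cell of $\mathcal P_{\hat K}$ containing $x$. If there are none, use $\hat F_a(y)$. Put $\hat h_{a,y}(x)=\hat F_a(y|x)-\hat F_a(y)$.

Draw independent standard normals $\xi_i,\xi_i'$ for each unit and $\eta_S$ for each $S\in\hat{\mathcal S}$. With $S(i)$ the cell of unit $i$, define
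$$Z_a^*(y)=\frac1{\sqrt n}\sum_{i:A_i=a}\xi_i\big(1\{Y_i\le y\}-\hat F_a(y|X_i)\big)+\frac1{2\sqrt n}\sum_{i=1}^N\big(\xi_i'+(2a-1)\eta_{S(i)}D_i\big)\hat h_{a,y}(X_i).$$
The bootstrap estimator is $\hat q^*=\hat q_1^*-\hat q_0^*$, where
$$\hat q_a^*(\tau)=\hat F_a^{-1}\big(\tau-n^{-1/2}Z_a^*(\hat q_a(\tau))\big)$$
and the argument is truncated to $[1/n,1]$. The multipliers $\xi,\xi'$ reproduce $\Sigma_0$, and the multipliers $\eta$ reproduce the design term.

**Theorem 4.2.** *Suppose Assumptions 1–3 hold and $R_n\xrightarrow{p}0$. Then $\sqrt n(\hat q^*-\hat q)\rightsquigarrow\mathcal B$ in $\ell^\infty(\Upsilon)$, conditionally on the data in probability.*

### 4.3 Designs That Can Be Learned

For a class $\Psi$ of scores, let $H(\varepsilon)$ be the logarithm of its $\varepsilon$-covering number in the norm $\sup_x\|\cdot\|_1$.

**Theorem 4.3.** *Suppose Assumption 1 holds. In each case below there is a library, built from the stated information alone, for which $R_n\xrightarrow{p}0$.*

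*(i) $M$ is produced from $\mathbf X$ by one of $e^{o(n)}$ known deterministic algorithms.*

*(ii) The pairs are close in some $\psi\in\Psi$ for which $\psi(X)$ has a Lebesgue density, where $\Psi$ is a known class of $k$-dimensional scores with $H(\varepsilon)=o(\varepsilon^{-k})$.*

*(iii) $\mathcal X=[0,1]^d$, and the pairs are close in some $\psi\in C^\alpha([0,1]^d;[0,1]^k)$ with $\alpha>d/k$ for which $\psi(X)$ has a Lebesgue density. Here $k$, $\alpha$ and the norm of $\psi$ need not be known.*

We make three comments. First, no rate is required in (2.1), and the pairing may depend on the covariates in other ways as well. Second, $F_a(y|x)$ need only be measurable in $x$. Third, the entropy condition has a counting interpretation. A grid of mesh $\varepsilon$ on the true score gives about $\varepsilon^{-k}$ nearly balanced cells. A wrong score imitates this with probability $\exp(-c\varepsilon^{-k})$, and there are $e^{H(\varepsilon)}$ scores to try. The next section shows that no other use of the data improves the exponent.

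## 5 When No Bootstrap Is Consistent

For the converses we give the analyst everything except the score. Let $X$ be uniform on $[0,1]^d$, and let $Y(1)=Y(0)$ have conditional density
$$f(y|x)=1+(y-\tfrac12)\cos2\pi x_1,\qquad y\in[0,1]. \tag{5.1}$$
The pairs are formed by a known score rule and are close in $\psi$. Write $X^{(1)}$ for the first coordinate of $X$. By Theorem 3.1, the asymptotic variance of $\hat q(1/2)$ is
$$\sigma^2(\psi)=\frac12-\frac{v(\psi)}{32},\qquad v(\psi)=\mathbb E\Big[\mathbb E\big(\cos2\pi X^{(1)}\mid\psi(X)\big)^2\Big]. \tag{5.2}$$

Call a probability measure $\Pi$ on scores *unlearnable* if every sequence of estimators, possibly randomized, is inconsistent for $\sigma^2(\psi)$ at $\Pi$-almost every $\psi$. Every bootstrap for $\hat q(1/2)$ then fails at almost every $\psi$, since the interquartile range of a consistent bootstrap yields a consistent variance estimator. This is a failure at fixed scores, which is stronger than a lack of uniformity.

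### 5.1 Hölder Scores

The *$j$-block rule* sorts the units by the first coordinate of the score and cuts them into $j$ groups of even size, as equal as possible. It repeats this within each group for the second coordinate, and so on. It then pairs units uniformly at random within each of the $j^k$ blocks. At each cut the ranges of the $j$ groups sum to at most one. The average in (2.1) is therefore $O(1/j)$ when $j^k=o(n)$.

**Theorem 5.1.** *Let $1\le k<d/2$ and $0<\alpha<d/k$. There are $\delta>0$ and a probability measure $\Pi$ on a bounded subset of $C^\alpha([0,1]^d;[0,1]^k)$ with the following properties. For $\Pi$-almost every $\psi$, the score $\psi(X)$ has a Lebesgue density. In model (5.1), $\Pi$ is unlearnable under the $j_n$-block rule whenever $j_n\to\infty$ and $j_n\le n^\delta$.*

These designs meet every condition of Theorem 4.3(iii) except the inequality on $\alpha$. Hence, for $k<d/2$, **a bootstrap that is consistent over the whole class exists if $\alpha>d/k$ and does not exist if $\alpha<d/k$.**

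### 5.2 Arbitrary Score Rules

One might suspect that the random pairing within blocks is responsible. The next result shows that tighter pairing does not remove the obstruction.

Let $d_0=d-3\ge1$, and write $x=(x_1,w_1,w_2,z)$ with $z\in[0,1]^{d_0}$. Let $\mathcal V^\alpha$ consist of the scalar scores
$$\psi(x)=\tfrac12+\tfrac12\cos2\pi\big(x_1+w_1\phi_1(z)+w_2\phi_2(z)-t\big),\qquad\|\phi_l\|_{C^\alpha}\le1,\quad t\in[0,1].$$
A score rule is *label-symmetric* if relabeling the units relabels the law of $M$ accordingly. Sorting the scores and pairing adjacent ranks is an example.

**Theorem 5.2.** *Consider model (5.1) and any label-symmetric score rule whose pairs are close in $\psi$ for $\psi\in\mathcal V^\alpha$. If $\alpha>d_0$, one learned-cell bootstrap is consistent at every $\psi\in\mathcal V^\alpha$. If $0<\alpha<d_0$, there is an unlearnable probability measure on $\mathcal V^\alpha$, which does not depend on the rule.*

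We add two comments. First, since $\mathcal V^\alpha\subset C^\alpha$, the threshold for adjacent-rank pairing in the full Hölder class lies between $d-3$ and $d$. Second, both theorems concern the sampling law of $\hat q$. They do not exclude conservative intervals, or inference based on a covariate-adjusted estimator.

## 6 Computation and Guidance for Practitioners

The procedure has four steps.

1. Build the library from the covariates alone. Natural entries are pairings produced by standard algorithms on subsets of the covariates, and blocks obtained by sorting on candidate indexes. For a finite library, take $\Lambda=1+\log|\mathcal L|$.
2. Compute $\hat{\mathcal S}$ and report $\hat R_n$, which by Theorem 4.1 measures the adequacy of the library.
3. Draw $\hat q^*$ repeatedly. Each draw is a difference of order statistics, and the search is not repeated.
4. Form intervals or uniform bands from the draws.

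The libraries behind Theorem 4.3(ii)–(iii) use nets of function classes. We do not claim that they can be searched efficiently.

## 7 Conclusion

One realized assignment can reveal enough of an undocumented MPD to support a consistent bootstrap. For $k$-dimensional Hölder scores with a density and $k<d/2$, the boundary lies at smoothness $d/k$. We have not settled the boundary case itself, the converse for $k\ge d/2$, or the range $d-3\le\alpha\le d$ for adjacent-rank pairing in the full Hölder class.

## Appendix

### A Proof of Theorem 3.1

We use the following consequence of van der Vaart and Wellner (1996, Corollary 2.2.8).

*Chaining fact.* Suppose a process on $\mathbb R$ has conditionally sub-Gaussian increments with variance proxy $C|G_n(y)-G_n(y')|$. Suppose $G_n$ is nondecreasing and converges uniformly in probability to a multiple of $F_a$. Then the covering numbers are $O(\varepsilon^{-2})$, and the process is asymptotically equicontinuous for $|F_a(y)-F_a(y')|$, both conditionally and unconditionally.

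**Step (1).** Put $h_{a,y}(x)=F_a(y|x)-F_a(y)$ and $Z_a=\sqrt n(\hat F_a-F_a)$. Then
$$Z_a(y)=\frac1{\sqrt n}\sum_{A_i=a}\big(1\{Y_i\le y\}-F_a(y|X_i)\big)+\frac{2a-1}{2\sqrt n}\sum_iD_ih_{a,y}(X_i)+\frac1{2\sqrt n}\sum_ih_{a,y}(X_i).$$
Each term is a sum of independent centered variables of size $O(n^{-1/2})$. This holds for the first given $(\mathbf X,M,A)$, for the second given $(\mathbf X,M)$ after grouping by pairs, and for the third unconditionally.

The corresponding covariances converge to constants, by Assumption 2 and because $n^{-1}\sum_{A_i=a}g(X_i)=\mathbb P_Ng+O_p(n^{-1/2})$ for bounded $g$. Taking conditional characteristic functions in turn gives finite-dimensional convergence of $(Z_0,Z_1)$ to a Gaussian process with covariance
$$1\{a=a'\}\,\mathbb E\operatorname{Cov}\big(1\{Y(a)\le y\},1\{Y(a)\le y'\}\mid X\big)+\tfrac12\mathbb Eh_{a,y}h_{a',y'}+\tfrac{(2a-1)(2a'-1)}4V(h_{a,y},h_{a',y'}). \tag{A.1}$$

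**Step (2).** We also have
$$Z_a(y)=\frac1{2\sqrt n}\sum_i\big(1\{Y_i(a)\le y\}-F_a(y)\big)+\frac{2a-1}{2\sqrt n}\sum_iD_i1\{Y_i(a)\le y\}.$$
The first term is an ordinary empirical process. Given $M$ and the potential outcomes, the chaining fact applies to the second, with $G_n$ the empirical distribution function of all the $Y_i(a)$. So $Z_a$ converges weakly.

Hadamard differentiability of the inverse map (van der Vaart and Wellner, 1996, Lemma 3.9.23) gives, uniformly on a neighborhood of $\Upsilon$,
$$\sqrt n(\hat q_a(\tau)-q_a(\tau))=-Z_a(q_a(\tau))/f_a(q_a(\tau))+o_p(1). \tag{A.2}$$
Together with (A.1), this yields $\Sigma$.

**Step (3).** For a score rule, write $g(X_i)=\bar g(U_i)+r_i$, where $U_i=\psi(X_i)$ and $\bar g(U)=\mathbb E(g(X)|U)$. Given the scores and $M$, the $r_i$ are independent, bounded and centered. Hence
$$V_n(g,g)=V_n(\bar g\circ\psi,\bar g\circ\psi)+2\mathbb Er_1^2+o_p(1).$$
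The first term vanishes by (2.1) if $\bar g$ is Lipschitz. The general case follows by approximation in $L^2$, because $V_n(h,h)\le4\mathbb P_Nh^2$. Polarization completes the proof. ∎

### B Proof of Theorem 4.1

Define
$$W_{\mathcal S}(g,h)=\frac1n\sum_{S\in\mathcal S}\Big(\sum_{i\in S}D_ig(X_i)\Big)\Big(\sum_{i\in S}D_ih(X_i)\Big).$$
For fixed $\mathcal S,g,h$, let $\bar W_{\mathcal S}(g,h)$ be its mean given $(\mathbf X,M)$. Write $g_i=g(X_i)$. An intact pair contributes $(g_i-g_j)(h_i-h_j)/n$ to $\bar W_{\mathcal S}$, and a split pair contributes $(g_ih_i+g_jh_j)/n$. For $|g|,|h|\le1$ we get
$$|\bar W_{\mathcal S}(g,h)-V_n(g,h)|\le2b(\mathcal S),\qquad\bar W_{\mathcal S}(g,g)\le4\mathbb P_Ng^2. \tag{B.1}$$
Also $I(\mathcal S)=W_{\mathcal S}(1,1)/2$ has conditional mean $b(\mathcal S)$.

Orient each pair $(i,j)$ and put $\epsilon_{(i,j)}=D_i$. Then $W_{\mathcal S}(g,h)=\epsilon^\top E_g^\top E_h\epsilon/n$, where
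$$(E_g)_{S,(i,j)}=g_i1\{i\in S\}-g_j1\{j\in S\}.$$
Let $\varsigma=\max_S|S|/N$. The absolute column sums of $E_g$ are at most $2$, and its absolute row sums are at most $N\varsigma$. Thus $\|E_g\|_{op}^2\le4n\varsigma$ and $\|E_g\|_F^2\le4n$, while $\|E_1\|_F^2=2nb(\mathcal S)$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that $|\epsilon^\top G\epsilon-\operatorname{tr}G|\le C(\|G\|_F\sqrt x+\|G\|_{op}x)$ with probability at least $1-2e^{-x}$. So each of the following holds with that probability:
$$|W_{\mathcal S}(g,h)-\bar W_{\mathcal S}(g,h)|\le C(\sqrt{\varsigma x}+\varsigma x), \tag{B.2}$$
$$|I(\mathcal S)-b(\mathcal S)|\le C\big(\sqrt{b(\mathcal S)\varsigma x}+\varsigma x\big).$$

In the second, take $x=\Lambda(\mathcal S)+t\le2t\Lambda(\mathcal S)$ and use a union bound. With probability at least $1-2e^{-t}$, we have $|I-b|\le b/2+Ctp$ throughout $\mathcal L$. On this event $b+p\le C_0t(I+p)$ and $I+p\le C_0t(b+p)$ throughout $\mathcal L$, with $C_0=2+2C$. Minimizing proves the theorem. ∎

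### C Proof of Theorem 4.2

By Theorem 4.1, $b(\hat{\mathcal S})$ and $\hat p=p(\hat{\mathcal S})$ are $o_p(1)$. Hence $\hat K\to\infty$ in probability. Also $\hat K\le N^{1/8}$, and $\hat K$ is a function of $(\mathbf X,A)$.

**Step (1).** We show that, for fixed $a$ and $y$,
$$\mathbb P_N\big(\hat F_a(y|\cdot)-F_a(y|\cdot)\big)^2\xrightarrow{p}0. \tag{C.1}$$
Put $g=F_a(y|\cdot)$. By martingale convergence, $g$ is arbitrarily close in $L^2$ to a $[0,1]$-valued step function $g_0$ on some $\mathcal P_{K_0}$. With probability tending to one, $\hat K\ge K_0$.

Let $N_B$ count the units in $B\in\mathcal P_{\hat K}$. Call $B$ *thin* if fewer than $N_B/4$ of them are in arm $a$, in which case $|\sum_{X_i\in B}D_i|\ge N_B/2$. The sum $\sum_B|\sum_{X_i\in B}D_i|$ increases under refinement. It is therefore at most its value at $K=\lfloor N^{1/8}\rfloor$, whose mean is at most $\sqrt{KN}$. So the thin cells contain $o_p(N)$ units.

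On any other occupied cell, $\hat F_a(y|\cdot)-g_0$ is the sum of the arm-$a$ averages of $1\{Y_i\le y\}-g(X_i)$ and of $(g-g_0)(X_i)$. Square each average, weight by $N_B/N$ and sum over these cells. The first sum has conditional mean at most $4\hat K/N$ given $(\mathbf X,M,A)$. The second is at most $4\mathbb P_N(g-g_0)^2$ by Jensen's inequality. This proves (C.1).

**Step (2).** List the cells of all the $\mathcal P_K$ as $B_1,B_2,\dots$, with those of $\mathcal P_K$ among the first $2K$. Apply (B.2) to every $\mathcal S$ and every $(1_{B_r},1_{B_{r'}})$, with $x=\Lambda(\mathcal S)+t+r+r'$. The failure probabilities sum to at most $2e^{-t}$. For $r,r'\le2\hat K$ we have $x\le6t\hat K\Lambda(\mathcal S)$. Hence
$$\delta_n:=\max_{B,B'\in\mathcal P_{\hat K}}\big|(W_{\hat{\mathcal S}}-\bar W_{\hat{\mathcal S}})(1_B,1_{B'})\big|=O_p\big((\hat p\hat K)^{1/2}\big),\qquad\hat K^2\delta_n=o_p(1).$$
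For a step function on $\mathcal P_{\hat K}$, write $|g|_1=\sum_B|g(B)|$. By bilinearity, simultaneously for all such functions,
$$|(W_{\hat{\mathcal S}}-\bar W_{\hat{\mathcal S}})(g,h)|\le\delta_n|g|_1|h|_1. \tag{C.2}$$

**Step (3).** Given the data, $(Z_0^*,Z_1^*)$ is Gaussian. By (C.1) and the law of large numbers, the contributions of $\xi$ and $\xi'$ to its covariance converge to the first two terms of (A.1). The contribution of $\eta$ is $(2a-1)(2a'-1)/4$ times
$$W_{\hat{\mathcal S}}(\hat h_{a,y},\hat h_{a',y'})=V_n(\hat h_{a,y},\hat h_{a',y'})+o_p(1)=V(h_{a,y},h_{a',y'})+o_p(1).$$
The first equality uses (C.2) and (B.1). The second uses (C.1), the bound $V_n(g,g)\le4\mathbb P_Ng^2$, and Assumption 2.

**Step (4).** Let $y<y'$ and $g=\hat h_{a,y'}-\hat h_{a,y}$. Then $|g|\le2$, and $|g|$ is at most the increment of $\hat F_a(\cdot|x)+\hat F_a$ over $(y,y']$. By (B.1) and (C.2),
$$W_{\hat{\mathcal S}}(g,g)\le8\mathbb P_N|g|+2\hat K\delta_n|g|_1.$$
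The conditional variance of $Z_a^*(y')-Z_a^*(y)$ is therefore at most $C(G_n(y')-G_n(y))$, where
$$G_n(y)=\hat F_a(y)+\mathbb P_N\hat F_a(y|\cdot)+\hat K\delta_n\sum_{B\in\mathcal P_{\hat K}}\big(\hat F_a(y|B)+\hat F_a(y)\big).$$
The last term is at most $2\hat K^2\delta_n$. So $G_n\to2F_a$ pointwise in probability, and uniformly by monotonicity. The chaining fact and Step (3) show that $(Z_0^*,Z_1^*)$ converges conditionally to the weak limit of $(Z_0,Z_1)$.

**Step (5).** By (A.2) and equicontinuity,
$$\sqrt n\{\hat q_a(\tau+u/\sqrt n)-\hat q_a(\tau)\}=u/f_a(q_a(\tau))+o_p(1)$$
uniformly over $\tau\in\Upsilon$ and bounded $u$. Step (4) gives $Z_a^*(\hat q_a(\tau))=Z_a^*(q_a(\tau))+o_p(1)=O_p(1)$ uniformly. Thus
$$\sqrt n(\hat q_a^*(\tau)-\hat q_a(\tau))=-Z_a^*(q_a(\tau))/f_a(q_a(\tau))+o_p(1)$$
uniformly on $\Upsilon$. Comparison with (A.2) completes the proof. ∎

### D Proof of Theorem 4.3

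**(i)** Take the candidate pairings as the library, with $\Lambda=1+\log|\mathcal L|$. The true pairing has $b=0$ and $p=\Lambda/n\to0$.

**(ii)** For integers $j,L\ge1$, fix a minimal $1/(jL)$-net of $\Psi$. For each $\tilde\psi$ in the net and each $r\in\{0,\dots,L-1\}$, group the units by the cube containing $\tilde\psi(X_i)$. The grid has mesh $1/j$ and is shifted by $r/(jL)$ in every coordinate.

Call a group *heavy* if it has more than $LN/j^k$ units. Cut heavy groups, in label order, into pieces of at most $\lceil LN/j^k\rceil$ units. Give the resulting partition the weight
$$\Lambda=1+H(1/(jL))+\log L+2\log(j+1)+2\log(L+1).$$
These weights satisfy $\sum e^{-\Lambda}\le1$. A partition that occurs more than once keeps its smallest weight. We have $p\le(Lj^{-k}+N^{-1})\Lambda$. For fixed $L$, this tends to zero as $n\to\infty$ and then $j\to\infty$.

Now take $\tilde\psi$ within $1/(jL)$ of $\psi$. Two numbers at distance $\Delta$ are separated by at most $jL\Delta+1$ of the $L$ shifts. Averaging over shifts and using (2.1), some shift separates a fraction at most $(k+2)/L+o_p(1)$ of the pairs.

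There are at most $j^k/L$ heavy groups. The true scores of their members lie in a union of unshifted grid cubes of total volume at most $4^k/L$. For fixed $j$ there are finitely many such unions. The heavy groups therefore hold a fraction at most $\omega(4^k/L)+o_p(1)$ of the units, where
$$\omega(u)=\sup\{\mathbb P(\psi(X)\in E):\operatorname{Leb}(E)\le u\}.$$
Hence $b\le(k+2)/L+2\omega(4^k/L)+o_p(1)$. Absolute continuity gives $\omega(u)\to0$ as $u\to0$. Let $n$, then $j$, then $L$ tend to infinity.

**(iii)** A ball of $C^\alpha$ has $H(\varepsilon)=O(\varepsilon^{-d/\alpha})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Enumerate the triples consisting of $k$, a rational $\alpha>d/k$ and an integer radius. Take the union of their libraries, adding $2\log(l+1)$ to the weights of the $l$th. The true score lies in one of these balls, and the added constant does not affect the argument in (ii). ∎

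### E Proof of Theorem 5.1

We verify the two conditions of Lemma G.1.

**Step (1): the prior.** Choose $\max(\alpha,2)<r<s<d/k$. Identify $[0,1)^d$ with the torus $\mathbb T^d$, and write $x=(\bar x,z)\in\mathbb T^k\times\mathbb T^{d-k}$.

Let $\phi$ have $k$ independent coordinates, each the field of index $s$ in Lemma G.2. Condition $\phi$ on $\mathcal G=\{\|\phi\|_{C^r}\le c_0\}$, with $c_0$ small. Let $t$ be independent and uniform on $[1/16,3/16]$. Define $\Pi$ by
$$\theta(x)=\bar x+\phi(x)\in\mathbb T^k,\qquad\psi_l=\tfrac12+\tfrac12\cos2\pi\big(\theta_l-t1\{l=1\}\big).$$
For each $z$, the map $\bar x\mapsto\theta(\bar x,z)$ is a diffeomorphism with Jacobian in $[1/2,2]$. Denote its inverse by $\chi(\cdot,z)$. Thus $\theta(X)$ has a density $w$ with values in $[1/2,2]$, and $\psi(X)$ has a density. The scores are bounded in $C^\alpha$.

Let $G(u)=\int\cos(2\pi\chi_1(u,z))\,|\det\partial_u\chi|\,dz$. Then
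$$v(\psi)=\int_{[0,1/2]^k}\frac{\big(\sum G\big)^2}{\sum w}\,da,$$
where both sums run over the $2^k$ points $(t\pm a_1,\pm a_2,\dots,\pm a_k)$. As $c_0\to0$, $(w,G)\to(1,\cos2\pi u_1)$ in $C^1$, uniformly on $\mathcal G$. So $v$, as a function of $t$, tends to $\frac12\cos^22\pi t$ in $C^1$. For small $c_0$ it is strictly decreasing on $[1/16,3/16]$. By (5.2), the law of $\sigma^2(\psi)$ has no atoms.

Primes now denote an independent draw from the prior. Let $Tg=\mathbb E[g(\theta'(X))\mid\theta(X)]$, acting between the $L^2$ spaces of the laws of $\theta'(X)$ and $\theta(X)$. Put $Q=\|T\|_{HS}^2$, and let $1-\gamma$ be the norm of $T$ on centered functions.

In Steps (2) and (3) we fix $\phi\in\mathcal G$ and compute under the unconditioned Gaussian law of $\phi'$. This costs only the factor $1/\mathbb P(\mathcal G)$.

**Step (2): moments of $Q$.** For dyadic $\eta$, put
$$Q_\eta=\eta^{-2k}\iint1\{|\theta(x)-\theta(y)|_\infty\le\eta,\ |\theta'(x)-\theta'(y)|_\infty\le\eta\}\,dx\,dy.$$
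This bounds the squared $L^2$ norm of the histogram of mesh $\eta$ for the law of $(\theta,\theta')$. The histograms form a martingale, and $w,w'\ge1/2$. Hence $Q\le4\liminf_{\eta\to0}Q_\eta$.

Write $Q_\eta^q$ as an integral over $(x_i,y_i)_{i\le q}$. Let $\rho_i$ be the minimum of $1/4$ and the distance from $x_i$ to $\{x_l,y_l:l<i\}$. By Lemma G.2(i), given $\phi'$ at those earlier points, the $i$th condition on $\theta'$ has probability at most
$$C\eta^k\big\{\min(|x_i-y_i|,\rho_i)\,\rho_i^{s-1}\big\}^{-k}.$$

Now integrate in the order $i=q,\dots,1$, taking $y_i$ before $x_i$. Given the last $d-k$ coordinates of $y_i$, the condition on $\theta$ confines its first $k$ coordinates to a set of volume at most $C\eta^k$. Because $k<d-k$,
$$\int_{\mathbb T^{d-k}}\min(|z|,\rho_i)^{-k}dz\le C\rho_i^{-k}.$$
After the powers of $\eta$ cancel, what remains is $C\int\rho_i^{-sk}dx_i$. By Lemma G.2(ii), this is at most $Ci^{sk/d}$. Fatou's lemma gives $\mathbb EQ^q\le C^q(q!)^{sk/d}$. Since $sk<d$, there is $\beta_1>1$ with
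$$\mathbb E\exp(\lambda Q^{\beta_1})<\infty\quad\text{for all }\lambda. \tag{E.1}$$

**Step (3): the gap $\gamma$.** In the coordinates $(u,z)=(\theta(x),z)$, the map $\theta'$ becomes
$$\Theta(u,z)=u+(\phi'-\phi)(\chi(u,z),z).$$
Its first and second derivatives are bounded when $\phi,\phi'\in\mathcal G$. Write $z=(\bar z,\tilde z)$ with $\bar z\in\mathbb T^k$, and let $J=\partial\Theta/\partial\bar z$. With $s_{\min}$ the least singular value, put
$$\varepsilon=\min_u\max_z s_{\min}(J(u,z)).$$

We first show that $\gamma\ge c\varepsilon^C$. Given $u_0$, choose $z_0$ with $s_{\min}(J(u_0,z_0))\ge\varepsilon$. On a neighborhood of $(u_0,z_0)$ of radius $c\varepsilon$, $J$ varies by at most $\varepsilon/2$. By the inverse function theorem, whenever $(u,\tilde z)$ is within $c\varepsilon^2$ of $(u_0,\tilde z_0)$, the image of $\bar z\mapsto\Theta(u,\bar z,\tilde z)$ covers a fixed ball $E$ of radius $c\varepsilon^2$.

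Let $\mathcal I$ be the cube of side $c\varepsilon^2$ about $u_0$. Since $\Theta$ is Lipschitz, the law of $(\theta,\theta')$ dominates $c\varepsilon^C$ times Lebesgue measure on $\mathcal I\times E$. So, with $f_{\mathcal I}$ the average of $f$ on $\mathcal I$,
$$\int_{\mathcal I}(f-f_{\mathcal I})^2\le C\varepsilon^{-C}\,\mathbb E_X\big(f(\theta)-g(\theta')\big)^2\quad\text{for all }f,g.$$
Cover $\mathbb T^k$ by $O(\varepsilon^{-2k})$ such cubes, with neighbors sharing at least half their volume. Comparing averages along chains of neighbors gives $\operatorname{Var}f(\theta)\le C\varepsilon^{-C}\mathbb E_X(f(\theta)-g(\theta'))^2$, with a larger $C$. Minimizing over $g$ gives $1-(1-\gamma)^2\ge c\varepsilon^C$, as claimed.

Next suppose $\varepsilon<\eta$. Then some $u$ in a fixed $\eta$-grid of $\mathbb T^k$ has $s_{\min}(J(u,z))\le C\eta$ for all $z$. Fix such a grid point, and take $\lfloor1/\rho\rfloor$ points $z_l$ that are $\rho$-separated.

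The matrix $J(u,z_l)$ equals $D(\phi'-\phi)\,\partial x/\partial\bar z$, and $\partial x/\partial\bar z$ contains an identity block. By Lemma G.2(i), given the earlier matrices, its rows are independent Gaussian vectors with covariance at least $c\rho^{2(s-1)}$ times the identity. If $s_{\min}\le C\eta$, some row lies within $C\sqrt k\,\eta$ of the span of the others. This has conditional probability at most $C\eta\rho^{1-s}$, which equals $1/2$ for $\rho=(2C\eta)^{1/(s-1)}$.

Thus $\mathbb P(\varepsilon<\eta)\le C\eta^{-k}2^{-\lfloor1/\rho\rfloor}$ for small $\eta$. It follows that, for some $\beta_2\in(0,1]$,
$$\mathbb P(\gamma<x)\le C\exp(-x^{-\beta_2}). \tag{E.2}$$

**Step (4): uniform integrability.** Take $\delta=\beta_2/(20k)$, so that $m=j_n^k\le n^{\beta_2/20}$. Given $\mathbf X$, the block rule makes the assignment uniform among those that balance every block. So Lemma G.3 applies to the blocks of $\psi$ and $\psi'$.

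Almost surely, each set of blocks is cut out by a partition of the score space into boxes. Consider the event that the empirical and true probabilities of all boxes for $(\psi(X),\psi'(X))$ differ by at most $n^{-1/4}$. By the Vapnik–Chervonenkis inequality, it fails with probability at most $Cn^Ce^{-c\sqrt n}$, uniformly in $\psi,\psi'$.

On this event, the matrix $\hat T$ of Lemma G.3 is within $Cm^2n^{-1/4}\le Cn^{-3/20}$, in Frobenius norm, of its population version for the same boxes. That version is a compression of $T$ to subspaces containing the constants. Its squared Frobenius norm is at most $Q$, and its second singular value is at most $1-\gamma$.

If also $\gamma\ge n^{-1/10}$ and $n$ is large, then $\hat\gamma\ge\gamma/2$ and $\|\hat T\|_F^2\le2Q$, because $Q\ge1$. We now use
$$-\log(1-x)\le x\log\frac e{1-x},\qquad0\le x<1. \tag{E.3}$$
Lemma G.3 gives, with an $o(1)$ that is uniform in $\psi,\psi'$,
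$$\Gamma_n(\psi,\psi')\le2\exp\{Q\log(2e/\gamma)\}+(4n)^m1\{\gamma<n^{-1/10}\}+o(1).$$

By Young's inequality, $Q\log(2e/\gamma)\le Q^{\beta_1}+\{\log(2e/\gamma)\}^{\beta_1/(\beta_1-1)}$. The first term is therefore integrable, by (E.1), (E.2) and the Cauchy–Schwarz inequality. By (E.2), the second has mean at most $C\exp(m\log4n-n^{\beta_2/10})\to0$. So $\Gamma_n$ is uniformly integrable. ∎

### F Proof of Theorem 5.2

For every $\psi\in\mathcal V^\alpha$, the variable
$$\theta=X^{(1)}+W_1\phi_1(Z)+W_2\phi_2(Z)-t \pmod 1$$
is uniform and independent of $(W,Z)$. Thus $\psi(X)$ has a density. Also $H(\varepsilon)=O(\varepsilon^{-d_0/\alpha})$. For $\alpha>d_0$, the claim follows from Theorems 3.1, 4.2 and 4.3(ii). Now let $\alpha<s<d_0$.

**Step (1).** Let $\phi_1,\phi_2$ be independent fields of index $s$ on $\mathbb T^{d_0}$, conditioned on $\|\phi_l\|_{C^\alpha}\le1/10$. Let $t$ be independent and uniform on $[0,1]$.

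Put $c_\phi=\mathbb E_Xe^{-2\pi iW\cdot\phi(Z)}$. Its real part is positive, because $|W\cdot\phi|\le1/5$. The score determines $\theta$ up to sign, so
$$\mathbb E(\cos2\pi X^{(1)}\mid\psi(X))=\operatorname{Re}(c_\phi e^{2\pi it})\cos2\pi\theta.$$
Hence $v(\psi)=\frac12\{\operatorname{Re}(c_\phi e^{2\pi it})\}^2$, whose law has no atoms.

**Step (2).** For two independent draws, put $\Delta_l=\phi_l'-\phi_l$ and $\Xi=\int|\Delta_1\Delta_2|^{-1/2}dz$. The difference $\theta'-\theta$ is independent of $\theta$. With $\operatorname{sinc}u=(\sin u)/u$,
$$\lambda_\kappa:=\big|\mathbb E_Xe^{2\pi i\kappa(\theta'-\theta)}\big|\le\int|\operatorname{sinc}(\pi\kappa\Delta_1)\operatorname{sinc}(\pi\kappa\Delta_2)|\,dz.$$
For $\kappa\ne0$, the integrand is at most $\min(1,\kappa^{-2}|\Delta_1\Delta_2|^{-1})$. This gives $\sum_{\kappa\ne0}\lambda_\kappa\le C\Xi$. The integrand is also at most $1-c|\Delta_1\Delta_2|$, so Jensen's inequality gives $1-\lambda_\kappa\ge c\,\Xi^{-2}$. By Lemma G.4 and (E.3),
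$$\Gamma_n\le\exp\{C\Xi\log(2+\Xi)\}\quad\text{for every }n. \tag{F.1}$$

**Step (3).** Fix $\phi$, and remove the conditioning on $\phi'$ at a constant cost. Write $\Xi^q$ as an integral over $z_1,\dots,z_q$. Let $\rho_i$ be the minimum of $1/4$ and the distance from $z_i$ to the earlier points.

A normal variable $G$ with any mean satisfies $\mathbb E|G|^{-1/2}\le C\operatorname{sd}(G)^{-1/2}$. By Lemma G.2(i), the $i$th factor therefore has conditional mean at most $C\rho_i^{-s}$. Lemma G.2(ii) gives $\mathbb E\Xi^q\le C^q(q!)^{s/d_0}$. Since $s<d_0$, the right side of (F.1) is integrable, and Lemma G.1 applies. ∎

### G Technical Lemmas

Let $P_{n,\psi}$ be the law of the data in model (5.1) under a given score rule. Let $P_{n,0}$ be the law when $n$ of the $N$ units are treated completely at random. Put $L_{n,\psi}=dP_{n,\psi}/dP_{n,0}$, which depends only on $(\mathbf X,A)$, and
$$\Gamma_n(\psi,\psi')=\mathbb E_0L_{n,\psi}L_{n,\psi'}.$$

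**Lemma G.1.** *If the law of $\sigma^2(\psi)$ under $\Pi$ has no atoms and $(\Gamma_n)$ is uniformly integrable under $\Pi\otimes\Pi$, then $\Pi$ is unlearnable.*

*Proof.* For any estimator $\hat\sigma_n^2$, the Cauchy–Schwarz and triangle inequalities give
$$\Big(\int P_{n,\psi}\big(|\hat\sigma_n^2-\sigma^2(\psi)|\le\eta\big)d\Pi\Big)^2\le\mathbb E_0\Big(\int L_{n,\psi}1\{|\hat\sigma_n^2-\sigma^2(\psi)|\le\eta\}d\Pi\Big)^2\le\iint\Gamma_n1\{|\sigma^2(\psi)-\sigma^2(\psi')|\le2\eta\}\,d\Pi\,d\Pi.$$
The right side tends to zero with $\eta$, uniformly in $n$. If $\hat\sigma_n^2$ is consistent on a set of measure $u$, the left side has lower limit at least $u^2$ for every $\eta>0$. So $u=0$. ∎

The *field of index $s$* on $\mathbb T^p$ is the centered Gaussian field with covariance
$$\sum_{\kappa\in\mathbb Z^p}(1+|\kappa|^2)^{-s-p/2}\cos2\pi\kappa\cdot(x-y).$$
We use three standard properties. Its paths lie in $C^r$ for every $r<s$. Every $C^r$ ball about zero has positive probability. Its Cameron–Martin space is the Sobolev space $H^{s+p/2}$.

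**Lemma G.2.** *(i) Let $\phi$ be this field and $0<\rho\le1/4$. Condition on its values, and on its gradients if $s>1$, at finitely many points at distance at least $\rho$ from $x$. Then $\operatorname{sd}(\phi(x))\ge c\rho^s$. If $s>1$, then for all vectors $e$ and points $y$,*
$$\operatorname{sd}(e\cdot\nabla\phi(x))\ge c|e|\rho^{s-1},\qquad\operatorname{sd}(\phi(x)-\phi(y))\ge c\min(|x-y|,\rho)\rho^{s-1}.$$
*(ii) Let $\rho(x)$ be the minimum of $1/4$ and the distance from $x$ to a set of at most $2i$ points, where $i\ge1$. For $0<\beta<p$, we have $\int\rho(x)^{-\beta}dx\le Ci^{\beta/p}$.*

*Proof.* (i) Let $\ell$ be the functional in question, and $\ell_0$ any linear combination of the conditioning functionals. If $f$ vanishes near the conditioning points, then $\operatorname{sd}((\ell-\ell_0)\phi)\ge c|\ell(f)|/\|f\|_{H^{s+p/2}}$. The conditional standard deviation is the minimum of the left side over $\ell_0$.

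Take $f=g((\cdot-x)/\rho)$ with $g$ smooth and supported in $\{|u|\le3/4\}$. Its norm is at most $C_g\rho^{-s}$. Let $g_0$ be such a function that equals one on $\{|u|\le1/2\}$.

- For $\phi(x)$, and for the increment when $|x-y|\ge\rho/2$, use $g(u)=g_0(2u)$.
- For the derivative, use $g(u)=g_0(u)\,e\cdot u/|e|$.
- For the remaining increments, use the same function with $e=y-x$.

(ii) For $u\le1/4$, the set $\{\rho<u\}$ has volume at most $\min(1,Ciu^p)$. Integrating this bound gives the claim. ∎

**Lemma G.3.** *Take two partitions of the units, each into $m\ge2$ blocks of sizes $2n_1,\dots,2n_m$ with $n_a\ge n/(2m)$. Let $N_{ab}$ be the sizes of the intersections, and put $\hat T_{ab}=N_{ab}/(2\sqrt{n_an_b})$. Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $\hat T$, and put $\hat\gamma=1-\lambda_2$. Let $L,L'$ be the likelihood ratios, relative to complete randomization, of the uniform laws on assignments that balance every block of the respective partition. Then $\mathbb E_0LL'\le(4n)^m$, and*
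$$\mathbb E_0LL'\le e^{m^2/(2n)}\prod_{i\ge2}(1-\lambda_i^2)^{-1/2}+(4n)^me^{-\hat\gamma n/(8m)}.$$

*Proof.* Put $\varpi_j=\binom{2j}j4^{-j}$. By Stirling's formula, $e^{-1/(8j)}\le\sqrt{\pi j}\,\varpi_j\le1$. Also $\varpi_j\ge1/(2\sqrt j)$. The first claim follows from $\mathbb E_0L=1$ and $L'\le\varpi_n/\prod_a\varpi_{n_a}$.

Let $P$ be the probability that i.i.d. fair signs balance both partitions. Then $\mathbb E_0LL'=P\varpi_n/\prod_a\varpi_{n_a}^2$. We compute $P$ by Fourier inversion. The block sizes are even, so the integrand has period $\pi$ in each variable. It is also invariant under a common shift. Setting $u_1=0$,
$$P=\pi^{1-2m}\int_{[-\pi/2,\pi/2]^{2m-1}}\prod_{a,b}\cos(u_a-v_b)^{N_{ab}}\,du\,dv.$$

First consider the region where all variables lie in $[-\pi/4,\pi/4]$. There we use $|\cos x|\le e^{-x^2/2}$. The integral is at most $(2\pi)^{m-1/2}\mathcal D^{-1/2}$, where $\mathcal D$ is a principal cofactor of the Laplacian of the bipartite graph with weights $N_{ab}$. Its normalized Laplacian has eigenvalues $1\pm\lambda_i$. The weighted matrix-tree theorem gives
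$$\mathcal D=\frac{\prod_a(2n_a)^2}{4n}\cdot2\prod_{i\ge2}(1-\lambda_i^2).$$
This region thus contributes at most $\sqrt{\pi n}\,\prod_a(\pi n_a)^{-1}\prod_{i\ge2}(1-\lambda_i^2)^{-1/2}$ to $P$. Multiplying by $\varpi_n/\prod_a\varpi_{n_a}^2$ gives the first term.

Elsewhere we use $|\cos(u-v)|\le\exp(-|e^{2iu}-e^{2iv}|^2/8)$. Some vertex has its value $e^{2iu_a}$ or $e^{2iv_b}$ at distance at least $\sqrt2$ from $e^{2iu_1}=1$. All degrees are at least $n/m$. So the degree-weighted sum of squared deviations of these values from any constant is at least $n/m$. The spectral gap then gives
$$\sum_{a,b}N_{ab}|e^{2iu_a}-e^{2iv_b}|^2\ge\hat\gamma n/m,$$
which yields the second term. ∎

**Lemma G.4.** *Let $\theta(X)$ be uniform on $\mathbb T$, and let $\theta'(X)-\theta(X)$ be independent of it. Put $\lambda_\kappa=|\mathbb Ee^{2\pi i\kappa(\theta'-\theta)}|$. Apply the same label-symmetric pairing rule to the $\theta(X_i)$ and to the $\theta'(X_i)$. For every $n$, the resulting likelihood ratios satisfy*
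$$\mathbb E_0LL'\le\prod_{\kappa\in\mathbb Z\setminus\{0\}}(1-\lambda_\kappa)^{-2}.$$

*Proof.* Put $U_i=\theta(X_i)$. Let $\nu$ be the density of $(U_1,\dots,U_N)$ given that the first $n$ units are treated. It is bounded, and symmetric in its first $n$ arguments and in its last $n$ arguments. By label symmetry and Parseval's identity,
$$\mathbb E_0LL'=\mathbb E\,\nu(U)\nu(U')\le\sum_{\kappa\in\mathbb Z^N}|\hat\nu(\kappa)|^2\prod_i\lambda_{\kappa_i}=:\Omega.$$
By monotone convergence, it suffices to bound $\Omega$ after setting all but finitely many $\lambda_\kappa$ to zero, keeping $\lambda_0=1$ and $\lambda_{-\kappa}=\lambda_\kappa$.

For complex $f,g\in L^2(\mathbb T)$, define
$$\Phi(f,g)=\int\nu(u)\prod_{i\le n}f(u_i)\prod_{i>n}g(u_i)\,du=\mathbb E\prod_{\{i,j\}\in M}\frac{f(U_i)g(U_j)+g(U_i)f(U_j)}2.$$
The second equality uses label symmetry and averages over the coins. We claim that $|\Phi(f,g)|\le\|f\|_2^n\|g\|_2^n$.

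By homogeneity, assume that both norms are one, and put $r=\{(|f|^2+|g|^2)/2\}^{1/2}$. Each factor is at most $r(U_i)r(U_j)$ in modulus. The product of these bounds is $\prod_ir(U_i)$, which does not involve $M$. Its mean is $(\int r)^N\le1$, proving the claim.

Now let $f=\sum_\kappa\sqrt{\lambda_\kappa}\,\zeta_\kappa e^{2\pi i\kappa u}$, with independent standard complex normals $\zeta_\kappa$, and let $g$ be an independent copy. Wick's formula and the symmetry of $\nu$ give $\mathbb E|\Phi(f,g)|^2=(n!)^2\Omega$. Therefore $\Omega\le(\mathbb E\|f\|_2^{2n}/n!)^2$.

Finally, $\|f\|_2^2=\sum_\kappa\lambda_\kappa|\zeta_\kappa|^2$ and $\mathbb E|\zeta_\kappa|^{2l}=l!$. Since $\lambda_0=1$,
$$\frac{\mathbb E\|f\|_2^{2n}}{n!}=\sum_{\sum_\kappa l_\kappa=n}\ \prod_\kappa\lambda_\kappa^{l_\kappa}\le\prod_{\kappa\ne0}(1-\lambda_\kappa)^{-1}.\qquad∎$$
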